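# The Best Triplet Loss of a $d$-Dimensional Metric on Randomly Tagged Images

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wu, Hoi, Zhao and He learn a metric for image tagging from triplets mined from user tags, and suggest that better metric learning may have much more to offer. We ask how small their triplet hinge loss can be when both the $d$-dimensional features and the metric are chosen freely. In our model, each image has $s$ uniformly random tags from a dictionary of size at least $s^5$. The positive image has tag cosine $\rho$ with the query, where $\rho$ is below a small absolute constant, and the negative image shares no tag with it.

For $d\le\rho^{-2}$, we prove that the best possible improvement in expected loss over the zero matrix is $\rho\sqrt d$, up to logarithmic factors. For $d\le c\rho^{-3}/\ln^7(1/\rho)$, both the best loss and the best triplet error lie between $\exp(-C(1+\rho^2d)\ln^8(1/\rho))$ and $\exp(1-\rho^2d/80)$. The lower bounds cover nonlinear features, indefinite matrices and separate query and database encoders, with no restriction on norms or precision. Random hyperplane features give the upper bounds.

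**Categories and Subject Descriptors:** H.3.3 [Information Search and Retrieval]: Retrieval models

**General Terms:** Theory

**Keywords:** Distance metric learning, triplet loss, image tagging, dimension lower bounds

## 1. INTRODUCTION

A retrieval-based tagger labels a new image with the tags of its neighbors, so its distance should reflect tag similarity. The Unified Distance Metric Learning (UDML) method of Wu et al. [18] trains a Mahalanobis distance to place the images most relevant to a query's tags closer than the least relevant ones. Its experiments use 297 features and 100,000 tags. The authors name imperfect metrics as one possible cause of the low precision they observe.

This paper studies how much a better metric, or better features of the same dimension, could achieve on such triplets. We let the features be an arbitrary function of the true tags. This removes the difficulty of visual recognition and leaves only the dimension as a constraint.

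Random projections of the tag vector give one trade-off between dimension and error [11]. Showing that a learned representation cannot do much better is harder. It may be nonlinear, it may give up on some triplets, and it may use very different scales on different images. Lower bounds for exact representation do not apply when errors are allowed, and variance arguments fail when distances are heavy-tailed.

Our contributions, for the random tag model of Section 2, are:

1. A lower bound of $1-O(\rho\sqrt d\,\ln(1/\rho))$ on the expected hinge loss, where the zero matrix has loss 1 (Theorem 1).
2. A lower bound on the triplet error whose exponent is $1+\rho^2d$ up to logarithmic factors, valid until $d$ is nearly $\rho^{-3}$ (Theorem 2).
3. A short calculation showing that a standard construction matches both bounds up to these factors (Theorem 3).

Section 2 sets up the problem, Section 3 proves the lower bounds, and Section 4 gives the construction. Section 5 discusses earlier work and Section 6 concludes.

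## 2. METRIC LEARNING FROM TAG TRIPLETS

### 2.1 Overview of the Model

A *tag set* is an $s$-subset of $[V]$. Fix an integer $j\ge1$ and put
$$\rho=j/s,\qquad h=\lfloor 1/\rho\rfloor .$$
A triplet $(S,T_+,T_-)$ is drawn as follows. The query $S$ is uniform. Given $S$, the sets $T_+$ and $T_-$ are independent and uniform subject to $|S\cap T_+|=j$ and $S\cap T_-=\emptyset$. Thus $\rho$ is the cosine between the tag vectors of the query and the positive.

This idealizes the mining rule of [18, Eq. (2)]. For illustration, take their $V=10^5$ and 15,000 training images, and give each image ten uniform tags. On average, a query shares one tag with about 15 images and two tags with about 0.006 images. Its most relevant images therefore have $\rho=1/10$, and its least relevant ones share no tag with it.

**Standing assumptions.** We assume $V\ge s^5$ and $\rho\le\rho_0$, for a sufficiently small absolute constant $\rho_0$. The letters $c,C$ denote positive absolute constants that may change from line to line. Unspecified expectations are uniform.

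### 2.2 The Research Question

A *$d$-dimensional score* is a real matrix $D(S,T)$, indexed by tag sets, of rank at most $d+2$. This includes
$$D(S,T)=(\mathbf x_S-\mathbf x_T)^\top M(\mathbf x_S-\mathbf x_T)$$
for all features $\mathbf x_S\in\mathbb R^d$ and all $M$, positive semidefinite or not. It also includes inner products of two different encoders. Define the loss and the error by
$$J_1(D)=\mathbb E\big(1-[D(S,T_-)-D(S,T_+)]\big)_+,\qquad \operatorname{err}(D)=\Pr[D(S,T_-)\le D(S,T_+)].$$
The first is the expectation of the loss in [18, Eq. (4)]. Clearly $\operatorname{err}(D)\le J_1(D)$ and $J_1(0)=1$. We ask how small these quantities can be.

Our lower bounds also hold if each image's features are drawn independently given its tags. Indeed, the three tag sets of a triplet are distinct, so we may draw one feature vector per tag set in advance and average over that draw.

## 3. LOWER BOUNDS FOR ARBITRARY FEATURES

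### 3.1 Overview

Both proofs rescale the score to a bounded matrix and then average it down to a low-rank kernel on groups of $j$ tags. A good score forces this kernel to have a large diagonal. Low rank lets us express the diagonal through the other entries, which we bound by testing against suitable random pairs of images.

In Section 3.3 the hinge loss itself supplies the scale. In Section 3.4 only signs are available, and we must first find a subproblem on which high moments are controlled. Parameters defined in either subsection are local to it.

### 3.2 Preliminaries

The first lemma restates [6, Lemma 1] in terms of functions.

**Lemma 1 (Cohen et al.).** *Let $\mathcal F$ be a space of real functions on a finite set, with $\dim\mathcal F\le r$, and let $\delta>0$. There is a function $\omega$ with values in $[0,1]$ and $\Pr[\omega\ne1]\le\delta$ such that an orthonormal basis $\phi=(\phi_1,\phi_2,\dots)$ of $\omega\mathcal F$ satisfies $|\phi(x)|^2\le r/\delta$ for every $x$.*

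For $f\in\omega\mathcal F$ this gives $\max f^2\le(r/\delta)\mathbb Ef^2$, and hence
$$\max|f|\le (r/\delta)\,\mathbb E|f|. \tag{1}$$

The second lemma is the Rosenthal inequality of [12, Theorem 4.1], combined with $\|\max_i|X_i|\|_q\le h^{1/q}\|X_1\|_q$.

**Lemma 2 (Pinelis).** *For i.i.d. centered Euclidean random vectors $X_1,\dots,X_h$ and $q=\ln h\ge2$,*
$$\Big\|\frac1h\sum_iX_i\Big\|_q\le C\Big(\sqrt{q/h}\,\|X_1\|_2+(q/h)\|X_1\|_q\Big).$$

Let $F(a,b)$ be a function of two tuples of independent uniform letters, symmetric in the letters of each tuple. Its *kernel* is $\kappa(\alpha,\beta)=\mathbb E[F\mid a_1=\alpha,b_1=\beta]$. Write $A(\alpha)$ and $B(\beta)$ for the row and column means of $\kappa$, and set
$$\kappa^\circ(\alpha,\beta)=\kappa(\alpha,\beta)-A(\alpha)-B(\beta)+\mathbb EF. \tag{2}$$
This matrix has zero row and column means, and its rank is at most that of $F$.

### 3.3 Analysis of the Hinge Loss

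Put $r=d+3$, $q=\ln h$, $\delta=q\sqrt r/h$, $\Gamma=r/\delta$ and $p=s^2/V$. If $\delta\le1/4$, then
$$\Gamma\le h^2,\qquad p\Gamma\le 1/h\le\delta. \tag{3}$$
Let $\mathbb E_-$ denote expectation over $T_-$ given $S$. We first normalize the score without losing track of its loss.

**Lemma 3.** *Suppose $\delta\le1/4$. There are a weight $\omega\in[0,1]$ on tag sets with $\Pr[\omega\neq1]\le\delta$, and a matrix $K$ of rank at most $r$, such that for every $S$*
$$\mathbb E_-K=0,\qquad \mathbb E_-|K|\le2,\qquad \max_T|K(S,T)|\le3\Gamma,$$
*and*
$$J_1(D)\ge(1-2\delta)\,\mathbb E\big(\omega(T_+)-K(S,T_+)\big)_+ . \tag{4}$$

*Proof.* Apply Lemma 1 to the span of the rows of $D$ and the constant function. A uniform tag set meets $S$ with probability at most $p$, so $\mathbb E_-\omega\ge1-2\delta$.

Let $\widetilde{\mathbb E}$ be $\mathbb E_-$ reweighted by $\omega$ and normalized. Define
$$\mu_S=\widetilde{\mathbb E}D(S,T_-),\qquad \lambda_S=\widetilde{\mathbb E}(\mu_S-D(S,T_-))_+,\qquad K(S,T)=\omega(T)\frac{\mu_S-D(S,T)}{\max\{1,\lambda_S\}}.$$
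The rank bound and the first two properties are immediate. By (1), the row maximum $m_S$ of $|K|$ satisfies $m_S\le\Gamma(2+pm_S)$. By (3), $m_S\le3\Gamma$.

Fix $S,T_+$, put $y=\mu_S-D(S,T_+)$, and let $\ell$ be the $\widetilde{\mathbb E}$-average of the hinge loss. Jensen's inequality gives $\ell\ge(1-y)_+$. The inequality $(x-y)_+\ge x_+-y_+$ gives $\ell\ge\lambda_S-y_+$. Together they imply
$$\ell\ge\Big(1-\frac{y}{\max\{1,\lambda_S\}}\Big)_+.$$
Here we use the first bound if $\lambda_S\le1$ or $y\le0$, and the second, with $\ell\ge0$, otherwise. The unweighted loss is at least $(1-2\delta)\ell$. Multiplying the lower bound by $\omega(T_+)\le1$ proves (4). □

**Theorem 1.** *Let $V\ge s^5$, $\rho\le\rho_0$ and $d\ge1$. Every $d$-dimensional score satisfies*
$$J_1(D)\ge1-C\rho\sqrt d\,\ln(1/\rho).$$

*Proof.* It suffices to prove $J_1(D)\ge1-C\delta$, so we may assume $\delta\le1/4$.

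Extend $K$ and $\omega$ to sequences of $s$ tags, with value zero when a sequence repeats a tag. For a fixed first sequence and a uniform second one, Lemma 3 and (3) give $\mathbb E|K|\le3$ and $|\mathbb EK|\le3\delta$. With $q'=q/(q-1)$, interpolation gives
$$\|K\|_{q'}\le3\Gamma^{1/q}\le3e^2. \tag{5}$$

Cut each sequence into $h$ letters of $j$ tags each, denoted $a_1,\dots,a_h$ and $b_1,\dots,b_h$. Leftover tags remain uniform. Let $\kappa$ be the kernel of $K$ on these letters. Then $|A|\le3\delta$.

Apply Lemma 1 to the row space of $\kappa^\circ$, obtaining $\omega'$ and $\phi$. Put $\chi=\mathbf 1[\omega'=1]$.

Condition on $a_1=b_1$. With probability at least $1-2p$ there is no other coincidence of tags, and on that event the two sets have the law of $(S,T_+)$. Since $(\omega-K)_+\ge\chi(a_1)(\omega-K)$ and $|K|\le3\Gamma$, we get
$$\mathbb E\big(\omega(T_+)-K(S,T_+)\big)_+\ge1-C\delta-\mathbb E[\chi(\alpha)\kappa(\alpha,\alpha)]. \tag{6}$$
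We bound the last expectation using $\kappa=\kappa^\circ+A+(B-\mathbb EK)$. The term $A$ contributes at most $3\delta$.

The term $B-\mathbb EK$ contributes $\mathbb E[KZ']$, where $Z'=h^{-1}\sum_i(\chi(b_i)-\mathbb E\chi)$. Lemma 2 gives $\|Z'\|_q\le C(\sqrt{q\delta/h}+q/h)\le C\delta$. By (5), this contribution is at most $C\delta$.

For $\kappa^\circ$, expand $\omega'\kappa^\circ(\alpha,\cdot)$ in the basis $\phi$ and evaluate at $\alpha$:
$$\chi(\alpha)\kappa^\circ(\alpha,\alpha)=\mathbb E_\beta\big[\kappa^\circ(\alpha,\beta)\langle\chi(\alpha)\phi(\alpha),\omega'(\beta)\phi(\beta)\rangle\big].$$
Let $\zeta$ and $\psi$ be the centered versions of $\chi\phi$ and $\omega'\phi$. Both have covariance at most $I$ and length at most $2\sqrt\Gamma$. Set
$$Y=\frac1h\sum_i\zeta(a_i),\qquad Z=\frac1h\sum_i\langle Y,\psi(b_i)\rangle .$$
By centering and symmetry, $\mathbb E[\chi(\alpha)\kappa^\circ(\alpha,\alpha)]=\mathbb E[KZ]$. Lemma 2 gives, for every fixed $\beta$,
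$$\|Y\|_q\le C\big(\sqrt{qr/h}+q\sqrt\Gamma/h\big),\qquad \|\langle Y,\psi(\beta)\rangle\|_q\le C\big(\sqrt{q\Gamma/h}+q\Gamma/h\big).$$
Now apply Lemma 2 to $Z$ conditionally on $a$, and take the $L_q$ norm in $a$:
$$\|Z\|_q\le C\Big(\frac{q\sqrt r}{h}+\Big(\frac qh\Big)^{3/2}\sqrt\Gamma+\Big(\frac qh\Big)^2\Gamma\Big)\le C\delta.$$
The last step uses $\Gamma=h\sqrt r/q$. By (5), $|\mathbb E[KZ]|\le C\delta$. Substituting into (6) and (4) completes the proof. □

The UDML objective $J$ is a positive multiple of the hinge loss plus two nonnegative terms that vanish at $M=0$. With the loss taken in expectation, Theorem 1 therefore gives
$$J(M)\ge\big(1-C\rho\sqrt d\,\ln(1/\rho)\big)J(0)$$
for all features, all $M\succeq0$ and all values of the trade-off parameters.

### 3.4 Analysis of the Triplet Error

Write $\varepsilon=\operatorname{err}(D)$ and put
$$n=h^5,\qquad r=\max\{4(d+3),h^2\},\qquad L=\lceil\log_24r\rceil,\qquad m=\lfloor h/L\rfloor .$$
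Assume $r\le h^3/\ln^7h$. For $a,b\in[n]^h$, let $N(a,b)$ count the pairs $(i,i')$ with $a_i=b_{i'}$.

**Lemma 4.** *There are symmetric maps $u,v$ from $[n]^h$ to the unit ball of $\mathbb R^r$ such that $H(a,b)=\langle u(a),v(b)\rangle$ satisfies $\mathbb E|H|\ge1/r$ and, for every $i$,*
$$\Pr[N=0,H<0]+\Pr[N=1,H>0\mid a_i=b_i]\le2\sqrt\varepsilon .$$

*Proof.* Let $\varepsilon_S$ be the error given $S$. Choose a threshold $\theta_S$, different from all values $D(S,T)$, such that both $\Pr[D(S,T_+)>\theta_S]$ and $\Pr[D(S,T_-)<\theta_S]$ are at most $\sqrt{\varepsilon_S}$. If $\varepsilon_S=1$, any such threshold works. Otherwise take $\theta_S$ just above the largest $y$ with $\Pr[D(S,T_+)\ge y]>\sqrt{\varepsilon_S}$, and use the independence of $T_+$ and $T_-$. Averaged over $S$, the two probabilities sum to at most $2\sqrt\varepsilon$.

Choose at random $n$ groups of $j$ tags, called letters, and two pads of $s-jh$ tags, all disjoint. This is possible because $V\ge s^5$. Keep the rows consisting of $h$ letters and the first pad, and the columns consisting of $h$ letters and the second pad.

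Averaged over this choice, a random row and column sharing one letter have the law of $(S,T_+)$. Those sharing none have the law of $(S,T_-)$. Fix a choice for which the two threshold errors still sum to at most $2\sqrt\varepsilon$.

Apply Lemma 1 with $\delta=1/2$ to the span of the restricted rows $f_S=D(S,\cdot)-\theta_S$. Put $v=\phi/\sqrt{2(d+3)}$. Let $u(S)$ be the coefficient vector of the nonzero function $\omega f_S$, scaled to unit length. Then $H(S,\cdot)$ is a positive multiple of $\omega f_S$, and $\mathbb E|H|\ge\mathbb EH^2=1/(2(d+3))$.

Finally, set $u,v$ to zero on tuples with a repeated letter. This multiplies $\mathbb E|H|$ by at least $1-h^2/n\ge1/2$. □

Fix an integer $t\in[L,m]$ and put $q=10t\ln n$. Lemmas 5–7 assume
$$2\sqrt\varepsilon\le r^{-4q}, \tag{7}$$
which we will refute for a suitable $t$.

Call a probability density $\varphi$ on $[n]^m\times[n]^m$, taken relative to the uniform measure, *admissible* if:

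- both tuples are marginally uniform;
- $\Pr_\varphi[a_i=b_{i'}]\le4/n$ for all $i,i'$;
- $\Pr_\varphi[\varphi>2^q]\le1/(4r)$.

The next lemma finds a subproblem that is bounded under all these distributions and still has a large diagonal.

**Lemma 5.** *There are symmetric maps $U,W:[n]^m\to\mathbb R^r$ with $|U|\le4r$ and $|W|\le1$ such that $F(a,b)=\langle U(a),W(b)\rangle$ satisfies:*

*(i) $|\mathbb E_\varphi F|\le11$ for every admissible $\varphi$;*

*(ii) $\kappa^\circ(\alpha,\alpha)\le-1/4$ for at least $n/1000$ letters $\alpha$.*

*Proof.* Put $Z=H_+\mathbf 1[N=0]$. Then
$$|H-Z|\le\mathbf 1[N>0]+\mathbf 1[N=0,H<0], \tag{8}$$
so $\mathbb EZ\ge1/r-h^2/n-r^{-4q}\ge1/(2r)$.

Let $Z_l$ be the conditional expectation of $Z$ given the first $lm$ letters of both tuples. We have $\|Z_0\|_q\ge2^{-L}$ and $\|Z_L\|_q\le1$. Hence some $l<L$ has $\|Z_{l+1}\|_q\le2\nu$, where $\nu=\|Z_l\|_q\ge1/(2r)$.

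For a value $x$ of these two prefixes, define
$$e(x)=\Pr[N=0,H<0\mid x]+\Pr[N=1,H>0\mid x,\ a_{lm+1}=b_{lm+1}].$$
By Lemma 4 and (7),
$$\mathbb E\Big[Z_l^q-(\nu/2)^q-4^{-q}\,\mathbb E(Z_{l+1}^q\mid x)-r^{2q}e(x)\Big]\ge\nu^q(1-2^{1-q})-r^{-2q}>0.$$
Fix $x$ for which the bracket is positive, and put $z=Z_l(x)\le1$. Then
$$z\ge\frac1{4r},\qquad\|Z_{l+1}(x,\cdot)\|_q\le4z,\qquad e(x)\le r^{-2q}.$$
Since $z>0$, the two prefixes share no letter.

Let $zF$ and $zF^+$ be the conditional expectations of $H$ and $Z$ given $x$ and the next $m$ letters of both tuples. The remaining letters are independent, so $F$ has the stated factorization. Also $\mathbb EF^+=1$ and $\|F^+\|_q\le4$.

(i) The event $\varphi>2^q$ contributes at most 1 to $\mathbb E_\varphi|F|$. The truncated density $\varphi\mathbf 1[\varphi\le2^q]$ has $L_{q/(q-1)}$ norm at most 2, so $F^+$ contributes at most 8 on the complement. By (8), $|F-F^+|$ contributes there at most $(4h^2/n+2^qe(x))/z\le2$.

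(ii) Let $A^+,B^+$ be the row and column means of the kernel of $F^+$. Define the functions of $\alpha$
$$Y=A^++B^+-1,\qquad R=|A-A^+|+|B-B^+|+|\mathbb EF-1|+\kappa(\alpha,\alpha)_+ .$$
By (2), $-\kappa^\circ(\alpha,\alpha)\ge Y-R$. We have $\mathbb EY=1$ and $\|Y\|_2\le9$, so Cauchy–Schwarz gives $\Pr[Y\ge1/2]\ge1/324$.

Each term of $R$ has mean at most $(h^2/n+e(x))/z$. For the first three, use (8). For the last, note that given $a_{lm+1}=b_{lm+1}$, the event $N>1$ has probability at most $h^2/n$. Thus $\mathbb ER=O(\ln^{-7}h)$, and Markov's inequality gives (ii). □

We will differentiate along families of admissible densities. Suppose $f(\tau)=\sum_\ell c_\ell\tau^\ell$ with
$$|c_\ell|\le4r\,2^{-\ell}. \tag{9}$$
Truncation at degree $L$ changes $f$ by at most 1 on $[-1,1]$. The classical polynomial inequalities of Markov and Bernstein then give, for $0<\tau_0\le1$,
$$|f|\le11\text{ on }[0,\tau_0]\ \Rightarrow\ |c_1|\le24L^2/\tau_0,\qquad |f|\le11\text{ on }[-1,1]\ \Rightarrow\ |c_1|\le12L. \tag{10}$$

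**Lemma 6.** *There is $\Lambda\subseteq[n]$ with $|\Lambda|\ge n/2000$ such that $\kappa^\circ(\alpha,\alpha)\le-1/4$ and $|\kappa^\circ(\alpha,\beta)|\le CL^2/t$ for all distinct $\alpha,\beta\in\Lambda$.*

*Proof.* Let $\mathcal M$ be a matching, that is, a set of ordered pairs whose $2|\mathcal M|$ entries are distinct. Let $w$ be $n/2$ times its doubly centered indicator matrix:
$$2w(\alpha,\beta)=n\mathbf 1[(\alpha,\beta)\in\mathcal M]-\mathbf 1[\alpha\text{ is a first entry}]-\mathbf 1[\beta\text{ is a second entry}]+|\mathcal M|/n.$$
Then $-1\le w\le n/2$, and $w\le1/4$ outside $\mathcal M$. As a kernel on uniform $L_2$, $w$ has operator norm at most $1/2$.

For $0\le\tau\le\tau_0=t/m$, consider $\varphi=\prod_{i\le m}(1+\tau w(a_i,b_i))$. It meets the first two admissibility conditions. Under $\varphi$, each $(a_i,b_i)$ lies in $\mathcal M$ with probability at most $1/(2n)+\tau_0/4\le\tau_0$. Therefore
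$$\mathbb E_\varphi\,\varphi^{1/\ln n}\le(1+\tau_0+e\tau_0)^m\le e^{4t}.$$
It follows that $\Pr_\varphi[\varphi>2^q]\le2^{-10t}e^{4t}\le2^{-t}\le1/(4r)$, so $\varphi$ is admissible.

The coefficients of $f(\tau)=\mathbb E_\varphi F$ are
$$c_\ell=\sum_{|I|=\ell}\mathbb E\Big[F\prod_{i\in I}w(a_i,b_i)\Big].$$
Since $w$ is doubly centered, the term $I$ involves only the components $U^I,W^I$ of the orthogonal (Efron–Stein) decompositions. Its absolute value is at most $2^{-\ell}\|U^I\|_2\|W^I\|_2$. Cauchy–Schwarz gives (9).

By symmetry, $c_1=\frac m{2n}\sum_{\mathcal M}\kappa^\circ$. Thus (10) yields
$$\Big|\sum_{\mathcal M}\kappa^\circ\Big|\le48nL^2/t.$$

Put $\eta=4\cdot10^5L^2/t$. A maximal matching of pairs with $\kappa^\circ>\eta$ has at most $n/8000$ pairs, and so does one of pairs with $\kappa^\circ<-\eta$. Remove the entries of both matchings from the set in Lemma 5(ii). □

We also need to control many small entries at once. Write $\langle\cdot,\cdot\rangle$ for the entrywise inner product of matrices and $\|\cdot\|$ for the spectral norm.

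**Lemma 7.** *Let $O$ be an $n\times n$ matrix with entries in $[-1,1]$ and $\|O\|\le2n/m$, whose rows and columns have squared length at most $nt/m^2$. Then*
$$|\langle O,\kappa^\circ\rangle|\le C(n/m)^2\ln^2h.$$

The Appendix contains the proof. We now combine the two estimates.

**Theorem 2.** *Let $V\ge s^5$, $\rho\le\rho_0$ and $1\le d\le c\rho^{-3}/\ln^7(1/\rho)$. Every $d$-dimensional score satisfies*
$$J_1(D)\ge\operatorname{err}(D)\ge\exp\big(-C(1+\rho^2d)\ln^8(1/\rho)\big).$$

*Proof.* Assume (7). Apply Lemma 1 with $\delta=1/2$ to the row space of $\kappa^\circ$ restricted to $\Lambda\times\Lambda$. The set $\Lambda_1=\{\omega=1\}$ has at least $n/4000$ elements. The orthogonal projection $\Pi_{\alpha\beta}=\langle\phi(\alpha),\phi(\beta)\rangle/|\Lambda|$ has diagonal entries at most $r'/n\le1/2$, where $r'=4000r$.

Let $P_{\alpha\beta}=\mathbf 1[\alpha\in\Lambda_1]\Pi_{\alpha\beta}\,\omega(\beta)$, extended by zero. Then $\|P\|\le1$, and the rows and columns of $P$ have squared length at most $r'/n$. Since $\Pi$ fixes each weighted row,
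$$\sum_{\alpha\in\Lambda_1}\kappa^\circ(\alpha,\alpha)=\langle P,\kappa^\circ\rangle. \tag{11}$$

Put $\xi=(m/n)\sqrt{r'/t}$. Split $P$ into its diagonal, the off-diagonal part $P_1$ with entries exceeding $\xi$ in absolute value, and the remainder $P_2$.

The absolute row and column sums of $P_1$ are at most $r'/(n\xi)=\sqrt{r't}/m$, and hence so is $\|P_1\|$. The matrix $P_2/\xi$ meets the entry and length conditions of Lemma 7. It also meets the norm condition, because
$$\|P_2/\xi\|\le\frac{3/2+\sqrt{r't}/m}{\xi}=\frac nm\Big(\frac32\sqrt{t/r'}+\frac tm\Big)\le\frac{2n}m .$$

Move the diagonal of $P$ to the left side of (11). Lemmas 6 and 7 give
$$\frac n{32000}\le n\frac{\sqrt{r't}}m\cdot\frac{CL^2}t+C\xi\frac{n^2}{m^2}\ln^2h\le Cn\sqrt{\frac r{tm^2}}\,\ln^2h .$$
Therefore $t\le C_1r\ln^6h/h^2$ for an absolute constant $C_1\ge1$.

Now take $t=\lceil2C_1r\ln^6h/h^2\rceil$. We have $t\ge L$ because $r\ge h^2$. If the constant $c$ in the theorem is small enough, then $t\le m$ and $r\le h^3/\ln^7h$. So (7) fails for this $t$, and
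$$\ln(1/\varepsilon)\le\ln4+8q\ln r\le C(r/h^2)\ln^8h .$$
This is the stated bound. □

## 4. A MATCHING CONSTRUCTION

The upper bounds use random hyperplane features [5] and a multiple of the Euclidean metric. The construction is standard, and we include the calculation to show that the lower bounds are nearly tight.

**Theorem 3.** *Let $\rho\le\rho_0$ and $d\ge1$. There are features in $\{\pm1\}^d$ and a matrix $M\succeq0$ with $J_1\le\exp(1-\rho^2d/80)$. If $d\le\rho^{-2}$, they can be chosen with*
$$J_1\le1-\frac{\rho\sqrt d}{8\pi\sqrt{\ln(1/\rho)}}.$$

*Proof.* Let coordinate $l$ of $\mathbf x_S$ be $\operatorname{sign}\sum_{\alpha\in S}g_{l\alpha}$, with independent standard Gaussians $g_{l\alpha}$. Take $M=(\lambda/4)I$. For a fixed triplet, $X=D(S,T_-)-D(S,T_+)$ is $\lambda$ times a sum of $d$ independent variables in $[-1,1]$. Each has mean $\mu=\arcsin(\rho)/\pi\in[\rho/\pi,\rho/2]$. By Hoeffding's inequality, either deviation of size $y$ has probability at most $\exp(-y^2/(2d\lambda^2))$.

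If $\rho^2d<80$, the first claim holds with $M=0$. Otherwise take $\lambda=2/(d\mu)$, so that $\mathbb EX=2$. Put $\gamma=d\mu^2/8\ge\rho^2d/80\ge1$. Then
$$\mathbb E(1-X)_+\le\int_1^\infty e^{-\gamma y^2}dy\le e^{-\gamma}.$$

For the second claim take $\lambda=1/(4\sqrt{d\ln(1/\rho)})$. Then
$$\frac{\rho\sqrt d}{4\pi\sqrt{\ln(1/\rho)}}\le\mathbb EX\le\frac12,\qquad\mathbb E(X-1)_+\le\int_{1/2}^\infty\rho^{8y^2}dy\le\rho^2\le\tfrac12\mathbb EX .$$
Now use $\mathbb E(1-X)_+=1-\mathbb EX+\mathbb E(X-1)_+$.

In both cases, averaging over triplets shows that some choice of the Gaussians attains the bound. □

Thus, for $d\le\rho^{-2}$, no score improves on the zero matrix by more than $O(\ln^{3/2}(1/\rho))$ times what this construction does.

## 5. RELATED WORK

Two lines of research are close to this paper: limits on embeddings for retrieval, and lower bounds on matrix rank.

### 5.1 Dimension in Retrieval and Metric Learning

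The objective and the mining rule come from Wu et al. [18], who analyze the optimization but not the attainable loss.

The closest quantitative result is that of Luan et al. [11]. For queries and documents with $s$ terms, random projection to $24s^2\ln(4/\beta)$ dimensions gives pairwise ranking error at most $\beta$. Theorem 2 with $j=1$ is a converse. For large $s$, $V\ge s^5$ and $C\ln^8s\le\ln(1/\beta)\le s$, every pair of encoders needs $\Omega(s^2\ln(1/\beta)/\ln^8s)$ dimensions.

Weller et al. [17], Bangachev et al. [4] and Agarwal et al. [1] study the dimension needed to represent relevance matrices exactly. Jayaram et al. [10] prove lower bounds for entrywise approximation of maximum inner product similarity. Arvanitakis et al. [3] prove that triplet accuracy can collapse when the dimension is too small. Our bounds concern a fixed distribution defined by tag overlap, and they follow the optimum from nearly trivial loss to exponentially small error. We know of no earlier bounds of this kind for unrestricted real scores on this distribution.

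### 5.2 Rank Lower Bounds

Exact separation is a question about sign-rank. Methods for it are surveyed in [9], and Göös et al. [8] give upper bounds for the related Hamming distance problem. Tag sharing has a representation with margin $\Omega(1/s)$, so Forster's bound [7] alone cannot exceed order $s$.

Several ideas in our proofs are borrowed:

- Lemma 4 follows Forster's normalization [7], implemented through [6].
- Bounding a linear coefficient by a polynomial of logarithmic degree follows Pisier's $K$-convexity argument [13] and Razborov's analysis of disjointness [14].
- Playing a large diagonal against low rank is the theme of [2].
- The two-stage sampling estimate in the Appendix follows the approach of Rudelson and Vershynin [15].

The new steps are the loss-preserving normalization of Lemma 3, the moment localization of Lemma 5, and their combination with these tools.

## 6. CONCLUSIONS

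For uniformly random tags from a large dictionary, the best triplet loss is governed by $\rho^2d$. When this quantity is well below $1/\ln^2(1/\rho)$, no choice of features or metric does appreciably better than the zero matrix. When it is large, the loss decays exponentially, and random features have the best exponent up to logarithmic factors throughout the range of Theorem 2.

The results have three limitations:

- They are asymptotic and assume uniform tags, so they give no numerical bound for the Flickr experiment of [18].
- They concern fresh triplets, not training loss or tagging precision.
- Theorem 1 concerns the hinge loss. We have not proved that the triplet *error* approaches $1/2$ in the same range.

## Appendix: Proof of Lemma 7

*Proof.* Draw a pool of independent uniform letters $a_i^\pm,b_i^\pm$ for $i\le m$. Signs $\sigma,\sigma'\in\{\pm1\}^m$ select tuples $a^\sigma,b^{\sigma'}$ from the pool. Define the $m\times m$ matrices
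$$Q_{ii'}=O(a_i^+,b_{i'}^+),\qquad G_{ii'}=\mathbb E_{\sigma,\sigma'}\big[F(a^\sigma,b^{\sigma'})\sigma_i\sigma'_{i'}\big].$$
By (2), $\mathbb E[G_{ii'}\mid a_i^+,b_{i'}^+]=\kappa^\circ(a_i^+,b_{i'}^+)/4$. Hence
$$\mathbb E\langle Q,G\rangle=\frac{m^2}{4n^2}\langle O,\kappa^\circ\rangle. \tag{12}$$

*Norms of $Q$.* We use the following consequence of the matrix Chernoff bound [16, Theorem 1.1]. Consider independent positive semidefinite matrices of order at most $n$ and norm at most $R$, whose expected sum has norm at most $\mu$. For $x\ge6\mu$, their sum has norm above $x$ with probability at most $n2^{-x/R}$.

Put $y=24\log_2n$, and let $X$ consist of the rows $a_1^+,\dots,a_m^+$ of $O$. The matrix $(m/n)X^\top X$ is a sum of terms of norm at most $t/m\le1$, and its mean has norm at most 4. Each squared column length of $X$ is a sum of terms at most 1, with mean at most 1. So, except with probability $2n^{-23}$, all these quantities are at most $y$.

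Given such an $X$, the columns of $Q$ are independent uniform columns of $X$. Thus $QQ^\top$ and $\|Q\|_F^2$ are sums of terms of norm at most $y$. Their means have norm at most $y$ and $t$, respectively. A second application shows that, with overall probability at least $1-1/n$,
$$\|Q\|\le y,\qquad\|Q\|_F^2\le ty^2.$$
Let $Q'=Q/y$ on this event and $Q'=0$ otherwise. The singular values $\lambda_i$ of $Q'$ satisfy $\lambda_i\le1$ and $\sum_i\lambda_i^2\le t$.

*An admissible family.* Fix $\tau\in[-1,1]$. Given the pool, draw jointly Gaussian standard vectors $g,g'\in\mathbb R^m$ with $\mathbb E\,gg'^\top=\tau Q'/2$. Let $\varphi$ be the density of $(a^{\operatorname{sign}g},b^{\operatorname{sign}g'})$.

Each of $g,g'$ is separately independent of the pool, so both tuples are uniform. A coincidence $a_i=b_{i'}$ requires one of four coincidences in the pool, so it has probability at most $4/n$.

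Relative to $\tau=0$, the joint density of the pool and the Gaussians has second moment
$$\mathbb E\prod_i(1-\tau^2\lambda_i^2/4)^{-1}\le e^{t/3}.$$
The density $\varphi$ is a conditional expectation of this joint density, so $\mathbb E\varphi^2\le e^{t/3}$. Thus $\Pr_\varphi[\varphi>2^q]\le2^{-q}e^{t/3}\le1/(4r)$, and $\varphi$ is admissible.

*The derivative.* For each pool, rotate $g$ and $g'$ to the singular bases of $Q'$. Expand $U(a^{\operatorname{sign}g})$ and $W(b^{\operatorname{sign}g'})$ in orthonormal Hermite polynomials. Then
$$f(\tau)=\mathbb E_\varphi F=\mathbb E_{\rm pool}\sum_{\nu\in\mathbb Z_{\ge0}^m}\prod_i(\tau\lambda_i/2)^{\nu_i}\,\langle\widehat U(\nu),\widehat W(\nu)\rangle .$$
Parseval's identity and Cauchy–Schwarz give (9). With $g,g'$ independent, the linear coefficient is
$$c_1=\tfrac12\mathbb E[F\,g^\top Q'g']=\tfrac1\pi\mathbb E\langle Q',G\rangle,$$
because $\mathbb E|g_i|=\sqrt{2/\pi}$. By Lemma 5(i) and (10), $|\mathbb E\langle Q',G\rangle|\le12\pi L$.

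Finally, $|\langle Q,G\rangle|\le\|Q\|_F\|G\|_F\le4rm$ always holds, so the exceptional pools contribute at most $4rm/n\le1$. Hence
$$|\mathbb E\langle Q,G\rangle|\le12\pi Ly+1\le C\ln^2h,$$
and (12) proves the lemma. □
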